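# Concurrency in conflict-free Petri nets, word-representable graphs and positroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of transitions of a Petri net is concurrent if some reachable marking enables all its members. We ask which families of sets arise in this way in conflict-free nets. For transitions that can occur at least twice, the graphs of non-concurrent pairs are exactly the word-representable graphs. We also characterise the graphs obtained when transitions that occur only once are admitted. Both classes are NP-complete to recognise. For live transitions, the matroids that arise are exactly the loopless positroids, up to reordering. In all these cases 1-bounded nets suffice. Finally, it is coNP-complete to decide whether pairwise concurrency implies concurrency within a given set of transitions of a live 1-bounded marked graph.

*Keywords:* Concurrency, conflict-free Petri nets, word-representable graphs, positroids, Linear Programming

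## 1. Introduction

Concurrency is easy to detect in 1-bounded conflict-free Petri nets. Yen [15] gave a polynomial test for pairs of transitions, and Esparza [6] extended it to arbitrary sets by solving the covering problem with Linear Programming. These algorithms take a net and tell us which sets are concurrent.

In this paper we ask the converse question: *which answers can they give?* Suppose that we prescribe which sets of operations may be enabled together, for instance because the operations share resources. Is there a conflict-free net, with any number of auxiliary transitions, that enables exactly these sets? We obtain the following results.

- For live transitions, whatever a conflict-free net can realise, bounded or not, is realised by a live 1-bounded marked graph of cubic size (Section 3).
- We characterise the graphs of non-concurrent pairs, assuming neither liveness nor boundedness. If each of the transitions considered can occur twice, they are exactly the word-representable graphs (Section 4).
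- The independent sets of a loopless matroid can be realised by live transitions iff the matroid is, for some order of its elements, a positroid. This means that it is represented by a real matrix of full row rank with nonnegative maximal minors. The result follows from a more general characterisation, which can be tested by Linear Programming (Section 5).
- For live 1-bounded marked graphs, it is coNP-complete to decide whether testing pairs suffices on a given set of transitions (Section 6).

The question does not seem to have been studied. Lamport [10] investigates which synchronisation is possible without arbiters, and Best and Devillers [3] characterise the state spaces of live bounded marked graphs. In both, the specification prescribes the order of events, which we leave free.

For a *given* live marked graph, the description of concurrent sets by circuits and token distances is classical [5,12]. Halldórsson, Kitaev and Pyatkin [7] characterise word-representable graphs by orientations, and motivate them by tasks that are required to alternate. We show that conflict-freeness forces this alternation, and determine what transitions that occur only once can add. The description of positroids by cyclic intervals is due to Lam and Postnikov (see [1]). There the cyclic order is given, whereas we have to extract it from an arbitrary net.

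## 2. Definitions

We use the notation of [6]. A Petri net $\mathscr P=(P,T,\phi,\mu_0)$ has arc weights in $\{0,1\}$ and incidence matrix $C$. A *computation* is a firing sequence from $\mu_0$. A vector $X\in\mathbb N^T$ is *executable* if it is the Parikh vector $\#_\sigma$ of a computation $\sigma$. We write $\chi_S$ for the characteristic vector of a set $S$, and $e_t$ for $\chi_{\{t\}}$.

A net is *conflict-free* if each place $p$ is of one of two kinds:

(1) *consumed*: $p^\bullet=\{u\}$ and $u\notin{}^\bullet p$;

(2) *permanent*: $p^\bullet\subseteq{}^\bullet p$.

A permanent place never loses tokens. Nets are conflict-free unless we say otherwise, but they need not be bounded. A *marked graph* has exactly one input and one output transition per place. It is live iff every circuit carries a token [5].

Let $N(t)$ be the supremum of $X(t)$ over all executable $X$. We call $t$ *live* if $N(t)=\infty$. By Lemma 3.1 below, this agrees with the usual notion.

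Throughout, $U$ is a set of $n\geq2$ transitions with $N(t)\geq 1$. A *family* on $U$ is a collection of subsets that contains the singletons and is closed under taking subsets. The concurrent subsets of $U$ form a family $K(\mathscr P,U)$. A family is *realisable* if it equals $K(\mathscr P,U)$ for a conflict-free net in which all transitions of $U$ are live. The *exclusion graph* of $(\mathscr P,U)$ has vertex set $U$, and its edges are the pairs that are not concurrent.

A *pipeline* of length $k$ from $s$ to $t$ consists of transitions $s=v_0,v_1,\dots,v_k=t$, the inner ones being new. For each $i$ there is a *forward* place from $v_{i-1}$ to $v_i$ and a *backward* place from $v_i$ to $v_{i-1}$. These two places hold one token together, so both are 1-bounded. The pipeline is *empty* if no forward place is marked.

## 3. Characterisation of realisable families

We start from two facts about executable vectors.

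**Lemma 3.1** [11]. *If $\sigma_1,\sigma_2$ are computations, then $\sigma_1$ can be extended to a computation with Parikh vector $\max(\#_{\sigma_1},\#_{\sigma_2})$.* □

In particular, $t$ is enabled after an executable $X$ iff $X+e_t$ is executable. Moreover, there is an executable vector $Z$ with $Z(t)\geq1$ for live $t$ and $Z(t)=N(t)$ for all other $t$.

If we keep only the first occurrence of each transition in a computation, we obtain a computation again. Indeed, each input place of $t$ is marked initially or by a transition that occurs before the first $t$, and only $t$ can decrease it. Applied to $Z$, this gives a computation $\tau$ in which every transition with $N(t)\geq 1$ occurs exactly once.

The second fact is a variant of known characterisations [6,8]. We repeat the trap argument of [6], since we need it without boundedness.

**Lemma 3.2.** *Let $X\in\mathbb N^T$ have the same support as some executable vector, and let $\mu_0+C\cdot X\geq0$. Then $X$ is executable.*

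**Proof.** The characteristic vector of the support of $X$ is executable. Let $X'\leq X$ be a maximal executable vector above it, leading to $\mu'$. Suppose that $\Delta=\{t\mid X'(t)<X(t)\}$ is not empty.

By maximality, each $t\in\Delta$ has an input place $p_t$ that is empty at $\mu'$. Since $t$ has already occurred, $p_t$ is a consumed place. Since $\mu'+C\cdot(X-X')\geq0$, it has an input transition in $\Delta$. Going backwards, we find a circuit made of transitions $t\in\Delta$ and their places $p_t$.

Every transition that takes a token from this circuit also puts one on it. The circuit has been marked, because its transitions have occurred. So it is still marked at $\mu'$, a contradiction. □

Let $D$ be a finite digraph with arc weights $w$ in $\mathbb N$, whose vertices include $U$. A *potential* for $S\subseteq U$ is an integer function $X$ on the vertices with

$$X(v)+\chi_S(v)\leq X(u)+w(u,v)\quad\text{for every arc }(u,v).\tag{1}$$

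Let $K(D,U)$ consist of the sets that have a potential. By the negative cycle criterion [13], $S\in K(D,U)$ iff

$$|S\cap\gamma|\leq w(\gamma)\quad\text{for every simple cycle }\gamma.\tag{2}$$

A *distance* on $U$ is a function $d:U\times U\to\{0,\dots,n\}$ with $d(s,s)=1$ and $d(s,u)\leq d(s,t)+d(t,u)$ for all $s,t,u$. We regard it as a complete weighted digraph with loops, and write $K(d)$ for its family.

**Theorem 3.3.** *For a family $K$ on $U$, the following are equivalent:*

(a) *$K$ is realisable;*

(b) *$K=K(D,U)$ for a weighted digraph $D$;*

(c) *$K=K(d)$ for a distance $d$;*

(d) *$K=K(\mathscr P,U)$ for a live 1-bounded marked graph with $O(n^3)$ nodes.*

*The marked graph can be computed from $D$ in polynomial time.*

**Proof.** (a ⇒ b) The vertices of $D$ are the live transitions. A consumed place $p$ with a live output transition $u$ has at least one live input transition. If it has exactly one, say $t$, add an arc $(t,u)$ of weight $\mu_0(p)+\sum_{s\in{}^\bullet p\setminus\{t\}}N(s)$.

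If $S$ is enabled after an executable $X$, then $X$ satisfies (1).

Conversely, let $X$ be a potential for $S$. Put $X_k(t)=X(t)+k$ for live $t$ and $X_k(t)=N(t)$ otherwise. For large $k$ we have $X_k\geq Z$, and the two vectors have the same support. Let $\mu=\mu_0+C\cdot X_k$ and $\mu_Z=\mu_0+C\cdot Z$, and consider a place $p$.

- If $p$ is permanent, then $\mu(p)\geq\mu_Z(p)\geq0$. Moreover, $\mu_Z(p)\geq1$ if $p$ has a live output transition.
- If $p$ is consumed by a transition $u$ that is not live, then $X_k(u)=Z(u)$. So $\mu(p)\geq\mu_Z(p)\geq0$.
- If $p$ is consumed by a live $u$ and has exactly one live input transition, then $\mu(p)\geq\chi_S(u)$ by (1).
- If $p$ is consumed by a live $u$ and has several live input transitions, then $\mu(p)\geq1$ for large $k$.

By Lemma 3.2, $\mu$ is reachable, and it enables $S$.

(b ⇒ c) Put $d(s,s)=1$. For $s\neq t$, let $d(s,t)$ be the least weight of a path from $s$ to $t$, or $n$ if there is no path of weight below $n$. Since $\{s\}$ has a potential, $d(s,t)+d(t,s)\geq1$. The other triangle inequalities are clear.

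Let $S\in K(D,U)$. A cycle of $d$ satisfies (2) if it is a loop or has an arc of weight $n$. Any other cycle expands to a closed walk of $D$ of the same weight, and adding (1) along this walk gives (2).

Conversely, suppose that a cycle $\gamma$ of $D$ violates (2). Then $|S\cap\gamma|\geq2$, because $K$ contains the singletons. The elements of $S\cap\gamma$, taken in order, form a cycle of $d$ of weight at most $w(\gamma)$. So $S\notin K(d)$.

(c ⇒ d) For all $s\neq t$, take a pipeline of length $2n$ from $s$ to $t$ with $d(s,t)$ marked forward places. A simple circuit of this marked graph is of one of three kinds.

- It consists of a forward place and its backward place. Then it has one token and at most one element of $U$.
- It traverses some pipeline backwards. Then it has at least $n$ tokens.
- It traverses pipelines forwards only. Then it corresponds to a cycle of $d$ of the same weight.

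Every circuit is therefore marked, and the net is live. Its digraph in (a ⇒ b) has one arc of weight $\mu_0(p)$ for each place $p$. By (2), its family is $K(d)$.

(d ⇒ a) is trivial. □

Thus at most $(n+1)^{n^2}$ of the doubly exponentially many families are realisable. Persistence alone, without conflict-freeness, imposes no restriction. A live 1-bounded persistent net can run cyclically through the maximal sets of any family, enabling each set and waiting until its transitions have occurred.

## 4. Exclusion graphs are characterised by orientations

In this section the transitions of $U$ need not be live. For distinct $x,y\in U$, let

$$\Pi(x,y)=\{(X(x),X(y))\mid X\text{ executable}\}\subseteq\mathbb N^2 ,$$

ordered componentwise. The second part of the next lemma is the rounding argument of [6], applied to convex combinations.

**Lemma 4.1.** (1) *$x$ and $y$ are adjacent in the exclusion graph iff $\Pi(x,y)$ is a chain.*

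(2) *If $\alpha,\beta\in\Pi(x,y)$ and $0<\lambda\leq1$, then $\lceil\lambda\alpha+(1-\lambda)\beta\rceil\in\Pi(x,y)$.*

**Proof.** (1) If both are enabled after $X$, then $X+e_x$ and $X+e_y$ give incomparable pairs.

Conversely, let $X,Y$ be executable with $X(x)>Y(x)=i$ and $Y(y)>X(y)=j$. Stop a computation for $X$ just before occurrence $i+1$ of $x$, and one for $Y$ just before occurrence $j+1$ of $y$. Let $X',Y'$ be the resulting vectors and $M=\max(X',Y')$. Then $M+e_x=\max(X'+e_x,Y')$ and $M+e_y=\max(X',Y'+e_y)$. By Lemma 3.1, both transitions are enabled after $M$.

(2) Let $X,Y$ be executable and $V=\lambda X+(1-\lambda)Y$. For a place $p$ consumed by $u$ we have $V(u)\leq\mu_0(p)+\sum_{t\in{}^\bullet p}V(t)$, and rounding up preserves this inequality. The support of $\lceil V\rceil$ is that of $X$ or of $\max(X,Y)$. So $\lceil V\rceil$ is executable by Lemma 3.2. □

**Lemma 4.2.** *Let $x,y$ be adjacent, with $x$ before $y$ in $\tau$. Every executable $X$ satisfies*

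$$X(y)\geq1\ \Rightarrow\ X(x)\geq1,\tag{3}$$
$$X(x)\geq2\ \Rightarrow\ X(y)\geq1.\tag{4}$$

*If $N(x),N(y)\geq2$, it also satisfies*

$$X(y)\leq X(x)\leq X(y)+1.\tag{5}$$

**Proof.** The prefixes of $\tau$ show that the chain $\Pi=\Pi(x,y)$ contains $(0,0)$, $(1,0)$ and $(1,1)$. This gives (3) and (4).

Let $N(x),N(y)\geq2$. By Lemma 3.1, $\Pi$ contains a pair $\geq(2,2)$. We now apply Lemma 4.1(2) repeatedly. Combining this pair with $(1,1)$, for small $\lambda$, gives $(2,2)\in\Pi$. Combining $(2,2)$ with $(1,0)$, for $\lambda=1/2$, gives $(2,1)\in\Pi$.

Let $(i,j)\in\Pi$. If $j>i$, then $i\geq1$ by (3). Combining with $(0,0)$ for $\lambda=1/i$ gives a pair $(1,j')$ with $j'\geq2$, which is incomparable with $(2,1)$.

If $i>j+1$, then $j\geq1$ by (4). Combining with $(1,0)$ for $\lambda=1/j$ gives a pair $(i',1)$ with $i'\geq3$, which is incomparable with $(2,2)$. □

Conversely, $\Pi(x,y)$ is a chain in each of the following cases:

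(∗) (5) always holds; or $N(x)=1$ and (3) always holds; or $N(y)=1$ and (3), (4) always hold.

**Definition 4.3.** Let $G$ be a graph on $U$ and $A\subseteq U$. An acyclic orientation of $G$ is *$A$-semi-transitive* if it has the following two properties.

(O1) Every vertex of $A$ is adjacent to all other vertices reachable from it.

(O2) Let $v_1\to\dots\to v_m$ be a path with $v_1\to v_m$, and let $i<j$. Then $v_i$ and $v_j$ are adjacent if the path avoids $A$, and also if $v_1,\dots,v_i\notin A$ and $v_j\in A$.

For $A=\emptyset$ these are the semi-transitive orientations of [7].

**Theorem 4.4.** *$G$ is the exclusion graph of a conflict-free net with $A=\{t\in U\mid N(t)=1\}$ iff $G$ has an $A$-semi-transitive orientation. The net can be chosen 1-bounded. If $A=\emptyset$, it can be chosen to be a live 1-bounded marked graph with $T=U$.*

**Proof.** (⇒) Orient the edges according to $\tau$. Condition (3) is transitive, so it holds whenever there is a path from $x$ to $y$. Together with (∗), this gives (O1).

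Consider a path as in (O2). If it avoids $A$, then (5) gives

$$X(v_1)\geq\dots\geq X(v_m)\geq X(v_1)-1 .$$

So (5) holds for $v_i,v_j$. If instead $v_1,\dots,v_i\notin A$ and $v_j\in A$, then (5), (4) and (3) give in turn

$$X(v_i)\geq2\ \Rightarrow\ X(v_1)\geq2\ \Rightarrow\ X(v_m)\geq1\ \Rightarrow\ X(v_j)\geq1 .$$

So (3) and (4) hold for $v_i,v_j$. In both cases they are adjacent by (∗).

(⇐) Put $c(x)=1$ for $x\in A$ and $c(x)=3$ otherwise. Call $X\in\mathbb N^U$ *admissible* if $X\leq c$, conditions (3) and (4) hold for every arc $x\to y$, and (5) holds for every arc with $x,y\notin A$.

*The net.* We use the following parts.

- For every arc $x\to y$ with $x,y\notin A$, take an empty pipeline of length 1 from $x$ to $y$.
- For every $x$, take an empty pipeline of length $c(x)$ from $x$ to a new transition, and delete this last transition. Call the last forward place $o_x$.
- For every $x$, take an empty pipeline of length 1 from $x$ to a new transition $\hat x$.
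- For every arc $x\to y$, join $y$ to $o_x$, and $\hat x$ to $o_y$, by self-loops.

The places $o_x$ are permanent and all others are consumed, so the net is conflict-free. Self-loops do not change markings, so it is 1-bounded.

Suppose that a computation has an admissible vector $X$ on $U$. Let the auxiliary transitions occur until none is enabled. This process terminates and disables nothing in $U$. Afterwards:

- $o_x$ is marked iff $X(x)\geq1$;
- the pipeline to $o_x$ allows $x$ to occur iff $X(x)<c(x)$;
- the pipeline to $\hat x$ allows $x$ to occur iff $X(x)=0$ or all successors of $x$ have occurred.

Hence $x$ is enabled iff $X+e_x$ is admissible. It follows that only admissible vectors are executed.

Conversely, an admissible $X$ can be executed in rounds, where round $i$ fires the $x$ with $X(x)\geq i$ in topological order. The intermediate vectors have the form $\min(X,\,i-1+\chi_W)$ with $W$ closed under predecessors. They are admissible, because minima preserve (3)–(5).

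Since $c$ is admissible, $N=c$ on $U$. By (∗), adjacent vertices of $G$ are not concurrent.

*Non-adjacent vertices.* Let $x,y$ be non-adjacent. We need an $X$ such that $X$, $X+e_x$ and $X+e_y$ are admissible. If $x,y\notin A$, put $H=G-A$ and $X_0=\chi_U$. Otherwise put $H=G$ and $X_0=0$.

Case 1: Neither vertex reaches the other in $H$. Take $X=X_0+\chi_W$, where $W$ is the set of proper ancestors of $x$ or $y$ in $H$.

Case 2: One reaches the other in $H$, say $x$ reaches $y$. Then $x\notin A$ by (O1). Counting paths of length zero, let $W$ be the set of vertices of $H$ not reachable from $y$ in $H$, and let $R$ be the set of vertices that reach $x$ in $G-A$. By acyclicity, $R\subseteq W$.

No arc $z\to v$ of $H$ has $z\in R$ and $v\notin W$. Otherwise (O2), applied to the path from $z$ through $x$ and $y$ to $v$, would make $x$ and $y$ adjacent. Moreover, $W$ and $W\cup\{y\}$ are closed under predecessors in $H$, and $R$ and $R\setminus\{x\}$ are closed under predecessors in $G-A$. These facts give (3)–(5) for

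$$X=X_0+\chi_W+\chi_{R\setminus\{x\}},$$

and also for $X+e_x$ and $X+e_y$. All three vectors are at most $c$.

Finally, if $A=\emptyset$, keep only the pipelines of the first kind. They form a marked graph, which is live because a topological order can be fired repeatedly. Its executable vectors are those satisfying (5) on every arc, so the same arguments apply. □

A graph is *word-representable* if there is a word containing all its vertices in which two letters alternate iff they are adjacent. By [7, Theorem 3], these are the graphs with a semi-transitive orientation.

**Corollary 4.5.** *The following are equivalent:*

(a) *$G$ is word-representable;*

(b) *$G$ is the exclusion graph of a conflict-free net in which every transition of $U$ can occur twice;*

(c) *$G$ is the exclusion graph of all transitions of a live 1-bounded marked graph.* □

For example, the wheel with five spokes is not word-representable [7]. So no conflict-free net has six live transitions with this exclusion graph. The wheel does arise if its hub may occur only once: put the hub in $A$, make it a source, and orient the rim semi-transitively.

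**Corollary 4.6.** *It is NP-complete to decide whether a graph is the exclusion graph of a 1-bounded conflict-free net. This holds both with and without the requirement that the transitions of $U$ be live.*

**Proof.** Guess $A$ and an orientation, with $A=\emptyset$ in the live case. A violation of (O1) or (O2) is given by at most four vertices, with reachability conditions in $G$ and $G-A$. So both problems are in NP.

Let $G$ be triangle-free, with an $A$-semi-transitive orientation. Suppose that there is a path as in (O2) with $m\geq3$. Then one of its vertices is adjacent to all the others, namely the first one in $A$, or any one if the path avoids $A$. This yields a triangle. So no such path exists, and the orientation is semi-transitive.

On triangle-free graphs, both problems therefore coincide with word-representability. This is NP-hard on such graphs, by Limouzy's observation that it amounts to recognising cover graphs [7, Section 4]. □

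## 5. The realisable matroids are the loopless positroids

We return to live transitions and study the largest concurrent sets. Min–max relations of the following kind are known [5,14]. We include a proof of the form that we need.

**Lemma 5.1.** *Let $d$ be a distance. The largest size of a member of $K(d)$ equals the minimum of $\sum_s d(s,\pi(s))$ over all permutations $\pi$ of $U$.*

**Proof.** Applying (2) to the cycles of $\pi$ shows that the maximum is at most the minimum.

Let $\pi$ be optimal. By Egerváry's theorem [13], there are integer vectors $a,b$ with $a(t)-b(s)\leq d(s,t)$ for all $s,t$, and with equality for $t=\pi(s)$. Put $x=a-b$. Then $x(s)\leq d(s,s)=1$. For $q=\pi^{-1}(s)$ and $t=\pi(s)$,

$$x(s)=d(q,s)+d(s,t)-(a(t)-b(q))\geq d(q,s)+d(s,t)-d(q,t)\geq0 .$$

So $x=\chi_S$ for a set $S$ of size $\sum_s d(s,\pi(s))$, and $b$ is a potential for $S$. □

Let $\mathscr B$ be a collection of $r$-element sets with union $U$. Write ${\downarrow}\mathscr B$ for the family of their subsets, and put $\rho(I)=\max_{B\in\mathscr B}|B\cap I|$.

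We call $\mathscr B$ *connected* if there is no nonempty $I\subsetneq U$ for which $|B\cap I|$ is the same for all $B\in\mathscr B$. We call it *interval-defined*, for a cyclic order of $U$, if it contains every $r$-set $B$ such that $|B\cap I|\leq\rho(I)$ for all cyclic intervals $I$.

**Theorem 5.2.** (1) *If $\mathscr B$ is interval-defined for some cyclic order, then ${\downarrow}\mathscr B$ is realisable.*

(2) *If $\mathscr B$ is connected and consists of the members of largest size of a realisable family, then it is interval-defined for some cyclic order.*

**Proof.** Indices are taken modulo $n$, and $[i,j]=\{i,i+1,\dots,j\}$.

(1) Let $U=\{1,\dots,n\}$ in the given order, and fix $B_0\in\mathscr B$. Let $D$ have additional vertices $g_1,\dots,g_n$ and the following arcs:

- $(g_{j-1},j)$ of weight $\chi_{B_0}(j)$ and $(j,g_j)$ of weight 0, for every $j$;
- $(g_j,g_{i-1})$ of weight $\rho(I)-|B_0\cap I|$, for every interval $I=[i,j]\neq U$.

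Given integers $X(g_j)$, put $y(j)=\chi_{B_0}(j)+X(g_{j-1})-X(g_j)$. In this way we obtain exactly the integer vectors $y$ with sum $r$.

The value $X(j)$ can be chosen to satisfy (1) on the two arcs at $j$ iff $y(j)\geq\chi_S(j)$. On the arc for $I$, inequality (1) says that $\sum_{j\in I}y(j)\leq\rho(I)$. Since $\rho(\{j\})=1$, these conditions hold together iff $y=\chi_B$ with $S\subseteq B\in\mathscr B$. So $K(D,U)={\downarrow}\mathscr B$, and Theorem 3.3 applies.

(2) Write the family as $K(d)$, and let $\pi$ be optimal in Lemma 5.1. The weights of the cycles of $\pi$ add up to $r$. By (2), every $B\in\mathscr B$ therefore meets each cycle $\gamma$ of $\pi$ in exactly $d(\gamma)$ elements. Since $\mathscr B$ is connected, $\pi$ has only one cycle. Number $U$ so that $\pi(j)=j+1$.

For any $r$-set $B$, the equations

$$X_B(j)+\chi_B(j)=X_B(j-1)+d(j-1,j)\qquad(j\in U)$$

determine an integer vector $X_B$ up to a constant. Every potential for $B$ satisfies them, because the corresponding $n$ inequalities (1) add up to an equality. Hence $B\in\mathscr B$ iff $X_B$ is a potential for $B$.

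For $i\neq j$, let $\ell(i,j)=d(i,i+1)+\dots+d(j-1,j)$. Then

$$X_B(j)+\chi_B(j)-X_B(i)=\ell(i,j)-\bigl(r-|B\cap[j,i]|\bigr).$$

So inequality (1) on the arc $(i,j)$ reads $|B\cap[j,i]|\leq r+d(i,j)-\ell(i,j)$. On loops it always holds. Thus $\mathscr B$ is singled out among the $r$-sets by upper bounds on intervals. These bounds are at least the values of $\rho$, so $\mathscr B$ is interval-defined. □

For a cyclic order, consider the system

$$\sum_{j\in U}x(j)=r,\qquad \sum_{j\in I}x(j)\leq\rho(I)\quad\text{for all intervals }I\neq U.\tag{6}$$

It implies $0\leq x\leq1$. In the partial sums of $x$ it is a system of difference constraints, so its vertices are integral; it defines an alcoved polytope in the sense of [9]. Therefore $\mathscr B$ is interval-defined iff (6) describes the polytope $Q=\operatorname{conv}\{\chi_B\mid B\in\mathscr B\}$.

We use two results from [1]. A matroid on an ordered set, with bases $\mathscr B$, is a positroid iff (6) describes $Q$ (Proposition 5.6). A direct sum of positroids on consecutive intervals is a positroid (Proposition 3.4).

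**Theorem 5.3.** *The independent sets of a loopless matroid form a realisable family iff the matroid is a positroid for some order of its elements.*

**Proof.** (⇐) The bases are interval-defined, so Theorem 5.2(1) applies.

(⇒) A connected component with one element is a positroid. Any larger component is realisable, by restricting $U$. Its bases form a connected collection, since a set meeting all bases in the same number of elements is a separator of the matroid. By Theorem 5.2(2), the component is a positroid for some order. Now concatenate these orders. □

Take, for example, the six edges of $K_4$ as operations, and allow the sets that contain no cycle. All pairs are allowed, so Section 4 gives no obstruction. If the bases were interval-defined, each triangle would lie in an interval of rank 2, and so would itself be an interval. Two triangles share exactly one edge, so their intervals would start two positions apart. A cycle of length six has room for only three such intervals, and there are four triangles. Hence this family is not realisable.

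In contrast with Corollary 4.6, the condition of Theorem 5.2 can be tested efficiently.

**Proposition 5.4.** *Given the list of members of a connected collection $\mathscr B$, we can decide in polynomial time whether ${\downarrow}\mathscr B$ is realisable. If it is, we can construct a live 1-bounded marked graph for it in polynomial time.*

**Proof.** Call a cyclic order *good* if $\mathscr B$ is interval-defined for it. Suppose that a good order exists. By connectedness, no inequality of (6) is tight on all of $Q$, so $\dim Q=n-1$. Every facet then has the form $\sum_{j\in I}x(j)\leq\rho(I)$. The facet determines $I$, and $I$ is an interval in every good order.

Accordingly, reject if $\dim Q<n-1$. Otherwise start with $\mathscr I=\emptyset$ and repeat the following steps.

(a) Find a cyclic order in which all members of $\mathscr I$ are intervals, and reject if there is none. This is the circular ones problem [4].

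(b) Enumerate the 0/1 solutions of (6) for this order until one, $\chi_B$, has $B\notin\mathscr B$. If there is none, accept. Fixing coordinates one at a time and testing the difference constraints gives polynomial delay, and at most $|\mathscr B|+1$ solutions are generated.

(c) Find a facet of $Q$ violated by $\chi_B$. To do so, let $z$ be the average of the vertices of $Q$, and compute an optimal vertex of the Linear Programming problem

$$\text{maximise } f\cdot(\chi_B-z)\quad\text{subject to}\quad f\cdot\chi_U=0,\quad f\cdot(\chi_{B'}-z)\leq1\ \ (B'\in\mathscr B).$$

The feasible region is the polar of $Q-z$, whose vertices correspond to the facets of $Q$. The optimum exceeds 1 because $\chi_B\notin Q$. If the facet is not of the form $\sum_{j\in I}x(j)\leq\rho(I)$, reject. Otherwise add $I$ to $\mathscr I$.

All rejections are justified by the first paragraph. The set added in (c) is new, since $\chi_B$ satisfies the inequalities of all earlier ones. A cyclic order has at most $n(n-1)$ proper intervals, so there are at most $n^2$ rounds. On acceptance, Theorems 5.2(1) and 3.3 provide the net. □

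## 6. Pairs do not determine sets

It is known that pairwise concurrent transitions of a marked graph need not be concurrent [12]. The exclusion graph alone can force this.

Let $G$ consist of a triangle $a,b,c$ and three more vertices $x,y,z$, with neighbourhoods $\{a,b\}$, $\{b,c\}$ and $\{c,a\}$. It is 3-colourable, hence word-representable [7], and so it is the exclusion graph of some live net.

**Proposition 6.1.** *If six live transitions of a conflict-free net have exclusion graph $G$, then $\{x,y,z\}$ is not concurrent.*

**Proof.** Write their family as $K(d)$. By (2) and the triangle inequality, $s$ and $t$ are adjacent iff $d(s,t)+d(t,s)=1$. So the two cycles around a triangle of $G$ have weights 1 and 2. By symmetry, let $(a,b,c)$ have weight 1.

If $(a,x,b)$ had weight 1, then $d(a,x)+d(x,b)=d(a,b)$. The cycle $(a,x,b,c)$ would have weight 1, although $x$ and $c$ are concurrent. So $(b,x,a)$ has weight 1, which means that $d(b,x)+d(x,a)=d(b,a)$.

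The same argument applies to $y$ and $z$. Hence $(b,x,a,z,c,y)$ has the same weight as $(b,a,c)$, namely 2. By (2), $\{x,y,z\}\notin K(d)$. □

**Theorem 6.2.** *Given a live 1-bounded marked graph and a set $U$ of its transitions, it is coNP-complete to decide whether every pairwise concurrent subset of $U$ is concurrent.*

**Proof.** A counterexample can be checked in polynomial time, by solving (1) for it and for its pairs.

For hardness, take a CNF formula with $m\geq 1$ variables and $q\geq 1$ clauses. We build a digraph $D$ with vertices $h_0,\dots,h_{m+q}$, where $h_{m+q}=h_0$, and the following paths:

- $h_{i-1}\to v(l,1)\to\dots\to v(l,q)\to h_i$, for both literals $l$ of variable $i$;
- $h_{m+j-1}\to u(l,j)\to h_{m+j}$, for every literal $l$ of clause $j$.

The arcs leaving $h_0$ have weight 0, and the other arcs of these paths have weight 1. A simple cycle made of these arcs is a *ring*. A ring $\gamma$ has at least four vertices and weight $|\gamma|-1$.

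Call each pair $\{v(\neg l,j),u(l,j)\}$ a *clash*. The clashes are disjoint, and some ring contains no clash iff the formula is satisfiable. For each clash $\{v,u\}$, add an arc $(v,u)$ of weight 1 and an arc $(u,v)$ of weight 0. Let $U$ be the set of all vertices. By (2), no clash belongs to $K(D,U)$.

**Claim.** *A set $S$ containing no clash lies outside $K(D,U)$ iff it contains a ring.*

*Proof of the claim.* A ring inside $S$ violates (2). Conversely, let a simple cycle $\gamma$ violate (2). Then $|\gamma\setminus S|$ is smaller than the number of arcs of weight 0 in $\gamma$.

Let $\gamma$ use $\alpha$ clash arcs of type $(v,u)$ and $\beta$ of type $(u,v)$. The two-cycle of a clash satisfies (2), so these arcs belong to distinct clashes. Each of these clashes has a vertex outside $S$. Hence

$$\alpha+\beta\leq|\gamma\setminus S|<\beta+\chi_\gamma(h_0).$$

So $\alpha=0$ and $h_0\in\gamma$. Starting at $h_0$, the cycle can then reach a $u$-vertex only through $h_m$. After an arc of type $(u,v)$ it would have to pass $h_m$ again in order to return to $h_0$. Therefore $\beta=0$, and $\gamma$ is a ring contained in $S$. This proves the claim.

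By the claim, $K(D,U)$ contains all singletons and all pairs other than clashes. It therefore omits a set all of whose pairs it contains iff the formula is satisfiable. Theorem 3.3 turns $D$ into a live 1-bounded marked graph in polynomial time. □

## 7. Conclusions

We have determined which relations of pairwise concurrency occur in conflict-free Petri nets. For transitions that can occur twice, they are the complements of word-representable graphs. For live transitions we have described all families of concurrent sets, and the matroids among them are the loopless positroids. In each case, unbounded nets achieve nothing that 1-bounded nets cannot. The rounding argument of [6] was the key to the result on pairs.

Two questions remain open. We have not characterised the concurrent sets of size three or more when the transitions are not live. We also do not know the complexity of deciding whether the family of all independent sets of a given graph is realisable.
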